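\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Invertibility of the time-dependent\\ geometric indel model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequences that evolve by insertion and deletion of segments, at
rates that are unknown functions of time. Assume that both kinds of event
occur at all times, and that their lengths follow finite mixtures of
distinct geometric distributions with positive weights and piecewise
Lipschitz parameters. We prove that the limiting gap frequencies in the
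true alignment of two sequences determine all these functions, up to a
change of time scale. On a phylogenetic tree, the only further ambiguity
is to move the root and exchange insertions with deletions along the
reversed path. The same conclusions hold for unaligned sequences whose
lengths tend to infinity, under stationary reversible substitution with
known letter frequencies. Recovery of the rate functions fails in the
TKF91 model, and it fails if either insertions or deletions are absent.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Several sequences have descended from one ancestor by substitutions,
insertions and deletions, and the rates of these events have changed along
the way. How much of this past can be recovered from the present-day
sequences, if they are as long as we wish? A model is called
{\em invertible}, or identifiable, when the data determine its parameters.
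Usually the parameters are a tree and finitely many numbers for each edge.
In this paper they are functions of time.

For substitutions at independent sites, such functions cannot be
recovered. However the rates vary along an edge, their effect on a DNA
site is a single $4\times4$ matrix. Chang \cite{chang} showed that under
mild conditions these matrices are determined by triples of leaves, though
in general not by pairs. What happened inside an edge is lost. The tree
itself is usually obtained from the following classical fact
\cite{buneman}.

\begin{lem}
\label{additive}
A finite tree with labelled leaves, positive edge lengths and no vertex of
degree two is determined, together with its edge lengths, by the distances
between its leaves.
\end{lem}

The TKF91 model \cite{tkf} adds insertions and deletions ({\em indels}) of
single characters. Thatte \cite{thatte} showed that its tree and scaled
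edge lengths are determined by the probabilities of three types of block
in the {\em homology structure}, that is, the alignment with its letters
erased. He also proved that the probability of a homology structure does
not depend on the position of the root, cautioned that this should not be
taken for granted from Felsenstein's pulley principle \cite{fel}, and
asked for analogues in models with longer indels. For single-character
indels, trees have since been reconstructed from unaligned sequences
\cite{dr,gz}. Xue, Legried and Fan \cite{xlf} proved joint identifiability
of the tree, the ancestral sequence and constant rates.

The long indel model of Mikl\'os, Lunter and Holmes \cite{mlh} lets whole
segments be inserted and deleted. Its version with geometric lengths, the
general geometric indel model, is the subject of much current work
\cite{demaio,holmes}; see \cite{mga} for a survey. Ezawa \cite{ezawa}
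studied the factorisation of alignment probabilities in general indel
models, allowing rates that depend on time. We know of no earlier result
that recovers the variation of indel rates within an edge.

We prove that this variation can be recovered completely. Suppose that
insertions and deletions both occur throughout, that their lengths are
finite mixtures of distinct geometric distributions with positive weights,
and that the parameters are piecewise Lipschitz in time. Then the
distribution of the homology structure of {\em two} sequences determines
the rate of insertions and of deletions of every length at every moment
between them, up to a change of time scale (Theorem~\ref{main}). Neither
the number of components nor the times at which the rates jump need be
known. No equilibrium or reversibility of the indel process is assumed.
The analogous statement is false for TKF91, and it is false for geometric
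insertions or geometric deletions alone (Proposition~\ref{fail}).

On a tree we obtain a pulley principle for irreversible indel processes
and, within the above class, its converse (Theorem~\ref{tree}). For
example, if the rates are constant, then the root is identifiable exactly
when insertions and deletions of some length have different rates. Under
stationary reversible substitution with known letter frequencies, the
alignment need not be given (Theorem~\ref{raw}). All these results concern
the limit of long sequences. We give no bounds on the length required.

The proof uses the fact that the characteristics of the equation for the
generating function form a Loewner evolution. Loewner theory has been
applied to time-inhomogeneous branching processes, for instance in
\cite{ghp}. The slits and weldings that we use are familiar from
\cite{mr,lind}, and an auxiliary process in the Appendix is modelled on
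the Az\'ema martingale \cite{emery}. We prove the facts about them that we
need.

Section~\ref{model} describes the model and solves its forward equation.
Section~\ref{two} treats two sequences, Section~\ref{multiple} treats
trees, and Section~\ref{unaligned} treats unaligned sequences.
Section~\ref{discussion} lists open questions. Two local lemmas are proved
in the Appendix.

\section{The long indel model}
\label{model}

A sequence consists of an immortal link followed by characters, each with
a link on its right. A {\em history} $h$ of duration $T>0$ is a family of
piecewise continuous rates $\lambda_k(t),\mu_k(t)\geq0$, for $k\geq1$ and
$0\leq t\leq T$, with $\sum_kk^2(\lambda_k+\mu_k)$ bounded. At time $t$,
each link inserts $k$ new characters on its right at rate $\lambda_k(t)$.
Each character starts, at rate $\mu_k(t)$, a deletion of itself and the
next $k-1$ characters, or as many of them as exist. Characters are
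inserted and deleted together with their links. TKF91 is the case in which
only $\lambda_1$ and $\mu_1$ are non-zero. Put
$c(t)=\sum_k(\lambda_k(t)+\mu_k(t))$.

An initial segment evolves without regard to what lies on its right. The
process is therefore also defined for an infinite ancestral sequence, and
we use infinite sequences until Section~\ref{unaligned}. The homology
structure $\cH$ is the set of pairs $(m,n)$ such that the $m$th character
at time $0$ survives as the $n$th character at time $T$.

A character in position $m$ has $m$ links on its left. There are also
$\max(m-k,0)$ deletions of length $k$ lying wholly on its left. Its
position is thus a Markov chain, killed when the character is deleted,
with generator
\begin{equation}
\label{Q}
Q_t(m,n)=
\begin{cases}
m\lambda_{n-m}(t), & n>m,\\
-mc(t), & n=m,\\
n\mu_{m-n}(t), & 1\leq n<m.
\end{cases}
\end{equation}
Let $B_t$ be its transition matrix from time $0$ to time $t$, and write
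$B=B(h)=B_T$. Then $B(m,n)=P((m,n)\in\cH)$. We call the differences
between consecutive points of $\{(0,0)\}\cup\cH$ the {\em blocks}. The
next lemma is the counterpart of the relation between $B$-type and
$N$-type events in the appendix of \cite{thatte}.

\begin{lem}
\label{renewal}
The blocks form an infinite sequence of independent and identically
distributed pairs, whose first coordinate has finite mean. Their
distribution and the matrix $B$ determine each other.
\end{lem}

\begin{proof}
Whether the $m$th character survives, and what happens on its left, depend
only on events that start at it or on its left. If it survives, none of
these events reaches beyond it, and its link acts as an immortal link for
the rest of the sequence. This is the renewal property. Every character
survives with probability at least $\exp(-\int_0^T\sum_kk\mu_k\,dt)$, so
the renewal process does not terminate, and the elementary renewal theorem
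gives the finite mean. If $N(x,y)$ is the generating function of a block,
then $1+\sum B(m,n)x^my^n=1/(1-N(x,y))$.
\end{proof}

In particular, the limiting block frequencies in a single alignment
determine $B$ almost surely. The {\em reversal} $h^*$ of $h$ has rates
$\lambda^*_k(t)=\mu_k(T-t)$ and $\mu^*_k(t)=\lambda_k(T-t)$.

\begin{lem}
\label{reverse}
$B(h^*)$ is the transpose of $B(h)$. Hence exchanging the two coordinates
turns the distribution of $\cH$ under $h$ into its distribution under
$h^*$.
\end{lem}

\begin{proof}
Exchanging $\lambda$ and $\mu$ transposes (\ref{Q}). The entry $B(m,n)$ is
a sum over paths $n(t)$ with finitely many jumps
$m=n_0\to\dots\to n_r=n$, integrated over the jump times $t_l$, of
$\exp(-\int c(t)n(t)\,dt)\prod_lQ_{t_l}(n_{l-1},n_l)$. The reversed path
has the same weight under $h^*$. Now use Lemma~\ref{renewal}.
\end{proof}

\subsection*{Geometric histories}

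A history is {\em geometric} if $[0,T]$ is divided into finitely many
closed intervals, called {\em epochs}, on each of which
\begin{equation}
\label{geom}
\lambda_k(t)=\sum_{i=1}^{I}\alpha_i(t)\,p_i(t)^{-k},\qquad
\mu_k(t)=\sum_{j=1}^{J}\beta_j(t)\,q_j(t)^{k}.
\end{equation}
Here $I,J\geq1$, and the parameters are Lipschitz functions on the epoch
satisfying
\[
\alpha_i,\beta_j>0,\qquad 0<q_1<\dots<q_J<1<p_1<\dots<p_I .
\]
Everything, including $I$ and $J$, may change from one epoch to the next.
We identify histories that differ at only finitely many times. The general
geometric indel model is the case $I=J=1$ with constant parameters.

A change of time scale does not affect $B$. We remove this freedom by
using $\int_0^tc$ as the time variable, so that $c\equiv1$, and we then
call the history {\em normalised}. Normalisation, reversal and
concatenation all preserve the class of geometric histories.

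Fix a geometric history. Let $\DD$ be the open unit disc and $\HH$ the
open upper half-plane. The letter $C$ denotes positive constants that
depend only on the histories under discussion. For $y\in\DD$ put
\[
U_m(t,y)=\sum_{n\geq1}B_t(m,n)y^n,\qquad G_{j,m}(t)=U_m(t,q_j(t)).
\]
Both have modulus at most $1$. Applying $y\,\partial_y$ to a geometric sum
gives
\[
\sum_{n=1}^{l-1}ny^nq^{l-n}
=\frac{q}{y-q}\,ly^l+\frac{qy}{(y-q)^2}(q^l-y^l).
\]
Since $\sum_l|Q_t(l,n)|\leq2c(t)n$, we may sum the forward equation
$B_t'=B_tQ_t$ against $y^n$. The result is
\begin{equation}
\label{pde}
\partial_tU_m=v_t(y)\,\partial_yU_m
+\sum_jK_{j,t}(y)\bigl(G_{j,m}(t)-U_m\bigr),\qquad U_m(0,y)=y^m,
\end{equation}
where
\begin{equation}
\label{v}
v_t(y)=y\Bigl(\sum_i\frac{\alpha_iy}{p_i-y}
+\sum_j\frac{\beta_jq_j}{y-q_j}-c\Bigr),\qquad
K_{j,t}(y)=\frac{\beta_jq_jy}{(y-q_j)^2}.
\end{equation}
Write $K_t=\sum_jK_{j,t}$. On the unit circle,
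\begin{equation}
\label{laurent}
v_t(y)/y=\sum_k\bigl(\lambda_k(t)y^k+\mu_k(t)y^{-k}\bigr)-c(t).
\end{equation}
We have $v_t(0)=v_t(1)=0$. With $a_i=\alpha_ip_i^2$ and
$b_j=\beta_jq_j^2$,
\begin{equation}
\label{partial}
v_t(y)=-\sum_i\frac{a_i}{y-p_i}+\sum_j\frac{b_j}{y-q_j}
+(\text{a real affine function of }y).
\end{equation}
We call the $p_i$ {\em insertion poles} and the $q_j$ {\em deletion
poles}.

A {\em trajectory} is a solution of $dx_t/dt=-v_t(x_t)$ that avoids the
poles of each epoch during that epoch. Trajectories do not cross the real
axis, and they do not escape to infinity because $v_t(y)=O(|y|)$ there. A
starting point whose trajectory ends at a pole is {\em absorbed}.

By (\ref{laurent}), $\re(v_t(y)/y)\leq0$ on the unit circle. So
$\frac{d}{dt}\log|x_t|\geq-C\bigl|\log|x_t|\bigr|$ near the circle, and
Gronwall's inequality gives, for $s\leq t$,
\begin{equation}
\label{outward}
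|x_s|>1\ \Rightarrow\ |x_t|>1,\qquad |x_t|<1\ \Rightarrow\ |x_s|<1.
\end{equation}
In $\HH$, (\ref{partial}) gives
$\frac{d}{dt}\log\im x_t=-\sum a_i|x_t-p_i|^{-2}+\sum b_j|x_t-q_j|^{-2}+O(1)$.
Hence
\begin{equation}
\label{imag}
\im x_t\leq C\im x_s\quad\text{if the trajectory lies in
$\HH\setminus\DD$ during $[s,t]$.}
\end{equation}
Along a trajectory, put $M_{s,t}=\exp(-\int_s^tK_\tau(x_\tau)\,d\tau)$.

\begin{lem}
\label{solution}
$U_m(t,\cdot)$ continues analytically to $\DD\cup\HH$. Along every
trajectory in $\DD$ or in $\HH$,
\begin{equation}
\label{char}
U_m(t,x_t)=M_{s,t}\,U_m(s,x_s)
+\int_s^tM_{\tau,t}\sum_jK_{j,\tau}(x_\tau)G_{j,m}(\tau)\,d\tau .
\end{equation}
\end{lem}

\begin{proof}
In $\DD$, this is (\ref{pde}) integrated along a characteristic. Given
$y\in\HH$, follow the trajectory backwards from $x_t=y$. By (\ref{imag}),
it stays away from the real axis as long as it is outside $\DD$. So it
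reaches a time $s$ such that $s=0$ or $x_s\in\DD$. Define $U_m(t,y)$ by
(\ref{char}) with this $s$.

If (\ref{char}) holds on two of the intervals $[s',s]$, $[s,t]$ and
$[s',t]$, then it holds on the third. Together with (\ref{outward}), this
shows that the choice of $s$ is immaterial and that (\ref{char}) holds
along every trajectory in $\HH$. The same $s$ serves in a neighbourhood of
$y$, so the extension is analytic.
\end{proof}

Let $\Omega$ be the set of $x\in\HH$ with $|x|>1$ whose trajectory,
started at time $0$, survives until time $T$. For $x\in\Omega$,
(\ref{char}) reads
\begin{equation}
\label{split}
U_m(T,x_T)=M(x)\,x^m+R_m(x),
\end{equation}
where
\[
M(x)=M_{0,T},\qquad
R_m(x)=\int_0^TM_{\tau,T}\sum_jK_{j,\tau}(x_\tau)G_{j,m}(\tau)\,d\tau .
\]
Our starting point is that the data separate the two terms of
(\ref{split}). A tilde will always mark objects belonging to a second
history.

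\begin{cor}
\label{data}
If two geometric histories satisfy $B=\kappa\tilde B$ with $\kappa>0$,
then $\kappa=1$, $\Omega=\tilde\Omega$, $M=\tilde M$ and
$R_m=\tilde R_m$ for all $m$.
\end{cor}

\begin{proof}
We have $U_m(T,\cdot)=\kappa\,\tilde U_m(\tilde T,\cdot)$ on $\HH$. If
$y=x_T$ with $x\in\Omega$, then $R_m(x)$ is bounded in $m$ and
$M(x)\neq0$. So $U_m(T,y)$ is unbounded in $m$, and
\[
x=\lim_m\frac{U_{m+1}(T,y)}{U_m(T,y)},\qquad
M(x)=\lim_mx^{-m}U_m(T,y).
\]
For any other $y\in\HH$, the backward trajectory enters $\DD$ or ends on
the unit circle at time $0$, and then $U_m(T,y)$ is bounded in $m$ by
(\ref{char}). Thus $\Omega=\tilde\Omega$, $M=\kappa\tilde M$ and
$R_m=\kappa\tilde R_m$. Finally, all large $x\in\HH$ lie in $\Omega$.
Both $M(x)$ and $\tilde M(x)$ tend to $1$ as $x\to\infty$, since
$K_t(y)=O(1/|y|)$. Hence $\kappa=1$.
\end{proof}

\section{Two sequences}
\label{two}

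We now state the main theorem. The factor $\kappa$ will be needed only in
Section~\ref{unaligned}.

\begin{thm}
\label{main}
Let $h$ and $\tilde h$ be normalised geometric histories. If
$B(h)=\kappa B(\tilde h)$ for some $\kappa>0$, then $h=\tilde h$. In
particular, the distribution of the blocks determines the duration $T$ and
all the functions $\lambda_k(t)$ and $\mu_k(t)$.
\end{thm}

The proof has four steps.

\begin{enumerate}
\item Insertion poles absorb arcs that leave the real axis, and deletion
poles absorb real intervals. The set $\Omega$ shows the arcs, and the
function $M$ shows where the arcs that begin at time $0$ are attached.

\item The shapes of these sets do not tell us how fast each grew relative
to the others. This is recorded by $R_m$. At a point of an arc absorbed at
a small time $s$, the boundary values of $-\im R_m$ are the moments of a
measure. Its support is the union of the intervals absorbed by that same
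time $s$.

\item So two histories with the same data absorb the same points
simultaneously, after a change of time. Liouville's theorem then forces
them to agree for a short time.

\item A common initial part of two histories can be cancelled, and so the
agreement extends to all times.
\end{enumerate}

Until the proof is complete, $h$ and $\tilde h$ satisfy the hypothesis of
the theorem, and hence the conclusions of Corollary~\ref{data}.

\subsection*{The absorbed sets}

Say that points $x^{(n)}\in\HH$ are {\em tangential at} a real number
$\xi$ if $x^{(n)}\to\xi$ and $\im x^{(n)}/|x^{(n)}-\xi|\to0$. The next two
lemmas are proved in the Appendix.

\begin{lem}
\label{short}
There is $\varepsilon>0$ such that the following holds on every
subinterval of an epoch of length at most $\varepsilon$. We call such an
interval {\em short}, shift it to $[0,s]$, and write $\Phi_s$ for the map
$x_0\mapsto x_s$.
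\begin{enumerate}
\item[(a)] The points absorbed at $q_j$ at time $\tau\in(0,s]$ are two
real points $\xi_j^-(\tau)<\xi_j^+(\tau)$. They move continuously and
strictly monotonically, in opposite directions, away from
$\xi_j^\pm(0)=q_j(0)$. The intervals $[\xi_j^-(s),\xi_j^+(s)]$ are
disjoint subsets of $(0,1)$. Their union is denoted by $D_s$.

\item[(b)] The points absorbed at $p_i$ at time $\tau\in(0,s]$ are a point
$\gamma_i(\tau)\in\HH$ and its conjugate. With $\gamma_i(0)=p_i(0)$, the
curve $\gamma_i$ is a simple rectifiable arc in $\{|x|>1\}$, and
$\arg(\gamma_i(\tau)-p_i(0))\to\pi/2$ as $\tau\to0$.

\item[(c)] Let $A_s$ be the union of $D_s$, the arcs $\gamma_i[0,s]$ and
their conjugates. Then $\Phi_s$ maps $\CC\setminus A_s$ conformally onto
$\CC\setminus E_s$. The components of $E_s$ are a real interval around
each $p_i(s)$ and, for each $j$, a simple rectifiable arc $\zeta_j(\tau)$,
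$0\leq\tau\leq s$, together with its conjugate. This arc lies in $\HH$,
except that $\zeta_j(s)=q_j(s)$. For
$x^{(n)}\in\overline{\HH}\setminus A_s$,
\[
\Phi_s(x^{(n)})\to\zeta_j(\tau)\iff
\operatorname{dist}\bigl(x^{(n)},\{\xi_j^-(\tau),\xi_j^+(\tau)\}\bigr)\to0 .
\]
If $\Phi_s(x^{(n)})$ tends to a point of the interval around $p_i(s)$,
then $x^{(n)}$ tends to a point of $\gamma_i[0,s]$.

\item[(d)] Suppose that $x^{(n)}\in\HH\setminus A_s$ tends to $p_i(0)$,
and that the argument of $(x^{(n)}-p_i(0))^2$ tends to $0$ modulo $\pi$.
Then a subsequence of $\Phi_s(x^{(n)})$ is tangential at a point of
$(1,\infty)$.
\end{enumerate}
\end{lem}

We decrease $\varepsilon$ so that the initial interval $[0,\varepsilon]$
is short for both histories. Unless another interval is mentioned,
$\gamma_i$, $\xi_j^\pm$ and $D_s$ refer to this one.

\begin{lem}
\label{moments}
For $0<\tau\leq\varepsilon$ and each $j$, there is a probability measure
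$g_{j,\tau}$ on $D_\tau$ such that
$G_{j,m}(\tau)=\int x^m\,g_{j,\tau}(dx)$ for all $m\geq1$. Its support
contains $\xi_j^-(\tau)$ and $\xi_j^+(\tau)$.
\end{lem}

We also record a consequence of (\ref{imag}). If $x^{(n)}\in\HH$ tends to
$\gamma_i(\tau)$, then
\begin{equation}
\label{flat}
\sup_{t\geq\tau}\im x^{(n)}_t\to0,
\end{equation}
the supremum being over the times at which the trajectory exists. This is
immediate if $\tau=0$. Otherwise apply (\ref{imag}) from a time
$\tau'<\tau$. The points $x^{(n)}_{\tau'}$ converge to the position of the
trajectory of $\gamma_i(\tau)$ at time $\tau'$, and the imaginary part of
that position tends to $0$ as $\tau'\to\tau$.

\subsection*{Identifying the first arcs}

\begin{lem}
\label{poles}
The two histories have the same insertion poles at time $0$.
\end{lem}

\begin{proof}
By Lemma~\ref{short}, a real point greater than $1$ is absorbed during a
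short interval only if it is a pole at the start of that interval. So all
but finitely many real $x>1$ survive until time $T$. The function $M$ is
analytic near these points, and $M=\tilde M$ at all but finitely many of
them. Differentiating with respect to the starting point gives
\[
(\log M)'(x)=\int_0^T\bigl(-K_t'(x_t)\bigr)
\exp\Bigl(-\int_0^tv_\tau'(x_\tau)\,d\tau\Bigr)dt .
\]
On $[1,\infty)$ the function
$-K_t'(y)=\sum_j\beta_jq_j(y+q_j)/(y-q_j)^3$ is positive and bounded, and
$v_t'(y)=\sum_ia_i/(y-p_i)^2+O(1)$. So the integrand is positive and
uniformly bounded.

Let $x\to\xi>1$. If $\xi$ is not a pole at time $0$, then the contribution
of $[0,\varepsilon]$ has a positive limit. If $\xi=p_i(0)$, then
(\ref{partial}) gives $(x_\tau-p_i(\tau))^2\leq(x-p_i(0))^2+C\tau$ for
small $\tau$. The inner integral then tends to $+\infty$ for each $t>0$,
and $(\log M)'(x)\to0$ by dominated convergence. Thus the $p_i(0)$ are
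exactly the points of $(1,\infty)$ at which $(\log M)'$ tends to zero.
\end{proof}

An arc absorbed in a later epoch may also be attached at $p_i(0)$. The
next lemma shows that it cannot be confused with $\gamma_i$.

\begin{lem}
\label{sector}
For small $\delta>0$, the only points of the sector
\[
\{x:\ 0<|x-p_i(0)|<\delta,\ |\arg(x-p_i(0))-\pi/2|<\delta\}
\]
that do not belong to $\Omega$ are those of $\gamma_i[0,\varepsilon]$.
\end{lem}

\begin{proof}
Otherwise there are points $x^{(n)}\to p_i(0)$, with
$\arg(x^{(n)}-p_i(0))\to\pi/2$, that are all absorbed after time
$\varepsilon$. By Lemma~\ref{short}(d), along a subsequence their
positions at time $\varepsilon$ are tangential at a point of $(1,\infty)$.

Divide $[\varepsilon,T]$ into short intervals. Suppose that at the start
of one of them the positions are tangential at $\xi>1$. If $\xi$ is not a
pole, then the flow over the interval is conformal near $\xi$ and real on
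the real axis. So the points eventually survive the interval, and they are
tangential at its end. If $\xi$ is a pole, then they eventually survive by
Lemma~\ref{short}(b), and a subsequence is tangential at the end by
Lemma~\ref{short}(d). By induction some $x^{(n)}$ survives until time $T$,
which is a contradiction.
\end{proof}

By Lemmas~\ref{poles} and~\ref{sector}, the arcs $\gamma_i$ and
$\tilde\gamma_i$ coincide in a common sector, and by
Lemma~\ref{short}(b) both start inside it. Since they are simple arcs, for
small $s$ we have
\begin{equation}
\label{sigmai}
\gamma_i(s)=\tilde\gamma_i(\sigma_i(s)),
\end{equation}
where $\sigma_i$ is continuous and strictly increasing, and
$\sigma_i(0)=0$.

\subsection*{Synchronising insertions and deletions}

\begin{lem}
\label{sync}
For each $i$ and all small $s>0$, we have $D_s=\tilde D_{\sigma_i(s)}$.
\end{lem}

\begin{proof}
By Lemma~\ref{sector} there are points $x^{(n)}\in\Omega$ tending to
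$\gamma_i(s)$. Let $x_\tau$, for $\tau<s$, be the trajectory of
$\gamma_i(s)$. The functions $K_{j,t}$ are uniformly bounded on
$\{|x|\geq1\}$, and
\begin{equation}
\label{imK}
\im K_{j,t}(x)=-\beta_jq_j\,\frac{|x|^2-q_j^2}{|x-q_j|^4}\,\im x .
\end{equation}
By (\ref{flat}) and (\ref{imK}), the contribution of $[s,T]$ to
$\im R_m(x^{(n)})$ tends to zero. For the same reason, along a subsequence
the factor $M_{s,T}$ belonging to $x^{(n)}$ tends to a real number
$\rho>0$. For $\tau<s$ we have $x^{(n)}_\tau\to x_\tau$. Dominated
convergence now gives, for every $m$,
\begin{equation}
\label{jump}
-\lim_n\im R_m(x^{(n)})=\rho\int_0^s\sum_jw_j(\tau)\,G_{j,m}(\tau)\,d\tau,
\end{equation}
where $w_j(\tau)=-\im\bigl(M_{\tau,s}K_{j,\tau}(x_\tau)\bigr)$.

The weights $w_j$ are positive when $s$ is small. Indeed,
$\re M_{\tau,s}\geq1/2$, and
$-\im K_{j,\tau}(x_\tau)\geq C^{-1}\im x_\tau$ by (\ref{imK}). On the other
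hand, (\ref{imag}) and (\ref{imK}) give
$|\im M_{\tau,s}|\leq Cs\im x_\tau$. Hence
$w_j(\tau)\geq(C^{-1}-Cs)\im x_\tau>0$.

By Lemma~\ref{moments}, the right side of (\ref{jump}) is the $m$th moment
of the measure $\rho\int_0^s\sum_jw_j(\tau)g_{j,\tau}\,d\tau$. This
measure is well defined because the moments of $g_{j,\tau}$ are continuous
in $\tau$. It is carried by $D_s$. An open set that meets $D_s$ contains
$\xi_j^+(\tau)$, or $\xi_j^-(\tau)$, for some $j$ and a whole interval of
times $\tau$, so it has positive measure. Thus the support is exactly
$D_s$.

By (\ref{sigmai}), the same argument applies to $\tilde h$ along a further
subsequence, and gives a measure with support $\tilde D_{\sigma_i(s)}$.
Since $R_m=\tilde R_m$, the two measures have the same moments of all
orders $m\geq1$. Both have compact support in $(0,1)$, so they are equal.
\end{proof}

The sets $\tilde D_\sigma$ increase strictly with $\sigma$. So all the
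functions $\sigma_i$ are equal to one function $\sigma$ near zero.
Comparing components, the two histories have the same number of deletion
poles, and for small $s$,
\begin{equation}
\label{same}
\gamma_i(s)=\tilde\gamma_i(\sigma(s)),\qquad
\xi_j^\pm(s)=\tilde\xi_j^\pm(\sigma(s)),\qquad A_s=\tilde A_{\sigma(s)}.
\end{equation}

\subsection*{Identifying $\lambda_k(t)$ and $\mu_k(t)$ for small $t$}

We use Painlev\'e's theorem: a function that is continuous on an open set,
and analytic off a finite union of rectifiable arcs, is analytic on the
whole set (see \cite{younsi}).

\begin{lem}
\label{local}
The histories $h$ and $\tilde h$ agree on an initial interval of positive
length.
\end{lem}

\begin{proof}
Fix a small $s>0$. By (\ref{same}), the function
$\varphi=\tilde\Phi_{\sigma(s)}\circ\Phi_s^{-1}$ is analytic on
$\CC\setminus E_s$. It commutes with complex conjugation. We show that it
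extends across $E_s$.

Let $y\in\HH$ tend to a point of the interval around $p_i(s)$. By
Lemma~\ref{short}(c), $\Phi_s^{-1}(y)$ tends to a point of
$\gamma_i[0,s]=\tilde\gamma_i[0,\sigma(s)]$. So $\im\varphi(y)\to0$, by
(\ref{flat}) for $\tilde h$. The Schwarz reflection principle extends
$\varphi$ across the interval.

Next let $y\in\overline{\HH}\setminus E_s$ tend to $\zeta_j(\tau)$. Then
$\Phi_s^{-1}(y)$ approaches the pair
$\{\xi_j^\pm(\tau)\}=\{\tilde\xi_j^\pm(\sigma(\tau))\}$. So
$\varphi(y)\to\tilde\zeta_j(\sigma(\tau))$, by Lemma~\ref{short}(c) for
$\tilde h$ on $[0,\sigma(s)]$. This limit is real when $\tau=s$. By
symmetry, $\varphi$ extends continuously across $\zeta_j$ and its
conjugate, and by Painlev\'e's theorem the extension is analytic.

Thus $\varphi$ is entire. It is $O(|y|)$ at infinity, so it is affine. It
fixes $0$ and $1$, because both flows do. Therefore $\varphi$ is the
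identity, and
\begin{equation}
\label{flows}
\Phi_s=\tilde\Phi_{\sigma(s)}\quad\text{for all small }s.
\end{equation}

Choose $x<0$ with $\tilde v_0(x)\neq0$. Near zero, the map
$\sigma\mapsto\tilde\Phi_\sigma(x)$ is continuously differentiable with
non-zero derivative. Hence $\sigma(s)$ is continuously differentiable, by
(\ref{flows}). Differentiating (\ref{flows}) gives
$v_s=\sigma'(s)\tilde v_{\sigma(s)}$ on the negative axis, and so
everywhere. Now compare coefficients in (\ref{laurent}). The constant
terms give $\sigma'=1$, since $c=\tilde c=1$. The other terms give
$\lambda_k(s)=\tilde\lambda_k(s)$ and $\mu_k(s)=\tilde\mu_k(s)$.
\end{proof}

\subsection*{Cancelling a common part}

\begin{lem}
\label{cancel}
Let $h_0,h_1,h_2$ be geometric histories, where $h_1$ and $h_2$ may also
be empty, with matrix the identity. If $B(h_1)B(h_0)=B(h_2)B(h_0)$, or if
$B(h_0)B(h_1)=B(h_0)B(h_2)$, then $B(h_1)=B(h_2)$.
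\end{lem}

\begin{proof}
By Lemma~\ref{reverse} it is enough to treat the first case. By induction
we may assume that $h_0$ occupies a short interval $[0,s]$. Place $h_1$ or
$h_2$ immediately before it, fix $m$, and let $V(t,y)$ be the difference
of the two resulting functions $U_m(t,y)$, for $0\leq t\leq s$. By
Lemma~\ref{solution} and conjugation, $V(t,\cdot)$ is analytic on $\DD$
and off the real axis. Since $V(s,\cdot)=0$, (\ref{char}) gives, for
non-real $x\notin A_s$,
\[
V(0,x)=-\int_0^sM_{0,\tau}^{-1}\sum_jK_{j,\tau}(x_\tau)\,
V(\tau,q_j(\tau))\,d\tau .
\]
The right side is analytic on $\CC\setminus A_s$. So it continues
$V(0,\cdot)$ through every real point outside $\DD$ other than the
$p_i(0)$. By (\ref{outward}) it is bounded for $|x|>1$. The set $A_s$ is
nowhere dense, and $|V|\leq2$ on $\DD$. Hence $V(0,\cdot)$ is bounded and
analytic off a finite set, and so it is constant. It vanishes at the
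origin, so it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Corollary~\ref{data}, $\kappa=1$. Let $[0,t^*]$ be the longest initial
interval on which $h$ and $\tilde h$ agree. By Lemma~\ref{cancel}, the
parts that remain after $t^*$ have the same matrix. If both are non-empty,
then Lemma~\ref{local} applied to them contradicts the choice of $t^*$. So
one is empty, and both matrices are the identity. A non-empty geometric
history has $B(1,2)>0$, so both parts are empty.
\end{proof}

\subsection*{Two cases in which the history is lost}

\begin{prop}
\label{fail}
Each of the following classes contains distinct normalised histories with
the same matrix $B$:
\begin{enumerate}
\item[(a)] TKF91 histories with two epochs of constant rates;
\item[(b)] histories with two epochs of geometric insertions and no
deletions, or of geometric deletions and no insertions, with smooth
parameters in each epoch.
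\end{enumerate}
\end{prop}

\begin{proof}
In both cases let $X(y)$ be the starting point of the trajectory that ends
at $y\in\DD$.

(a) The calculation is essentially Kendall's \cite{kendall}. Here
$v_t(y)=\lambda_1y^2-y+\mu_1$, and $V=U_m/y$ satisfies
$\partial_tV=v_t\,\partial_yV+\frac12(v_t'-1)V$. Therefore
\[
U_m(T,y)=e^{-T/2}\,y\,\sqrt{X'(y)}\,X(y)^{m-1}.
\]
Trajectories solve a Riccati equation, so $X$ is a real M\"obius map
fixing $1$. Thus $B$ depends only on $T$, $X'(1)$ and $X''(1)$. Normalised
histories with two different constant epochs form an open subset of
$\mathbb{R}^4$, and such a set has no continuous injection into
$\mathbb{R}^3$.

(b) Without deletions, (\ref{pde}) gives $U_m(T,y)=X(y)^m$. Consider the
real cubics $F(y)=y+y(y-1)(uy+u')$ close to the one whose critical points
are $p_1=2$ and $p_2=3$. The critical values $e_i=F(p_i)$ are local
coordinates on this family, because $de_i=p_i(p_i-1)(p_i\,du+du')$.

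Let $F_t$ be obtained by moving one $e_i$ at constant speed and keeping
the other fixed. The rational function $v_t=\partial_tF_t/F_t'$ vanishes
at $0$ and $1$, is $O(|y|)$ at infinity, and has a single simple pole at
$p_i(t)$. Choose the direction of motion so that the residue is negative.
These data determine $v_t$, so it has the form (\ref{v}) with one
insertion component and no deletions.

The value $F_t(x_t)$ is constant along trajectories, so
$X=F_0^{-1}\circ F_T$ near $0$. Moving $e_1$ first and then $e_2$
therefore gives the same $B$ as making the same moves in the opposite
order. One history starts with $p=2$ and the other with $p=3$, so they
remain distinct after normalisation. Lemma~\ref{reverse} gives the case
without insertions.
\end{proof}

\section{Multiple sequences}
\label{multiple}

Take a finite rooted tree with at least two labelled leaves. The root has
degree at least two, and the other internal vertices have degree at least
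three. A {\em geometric model} assigns a normalised geometric history to
each edge, directed away from the root. The length of an edge is the
duration of its history. An infinite sequence at the root evolves
independently along different edges.

The {\em unrooted form} of the model is obtained as follows. Give each
edge both orientations, with its history $h$ in the original direction and
$h^*$ in the other. Then forget the root, joining its two edges and
concatenating their histories if it has degree two. Thus two models have
the same unrooted form when one arises from the other by moving the root
and reversing the history on the path between the two roots.

\begin{thm}
\label{tree}
For two geometric models on the same set of leaves, the following are
equivalent.
\begin{enumerate}
\item[(i)] They have the same unrooted form.
\item[(ii)] They give the same distribution of the homology structure on
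all the leaves.
\item[(iii)] They give the same distribution of blocks for every pair of
leaves.
\end{enumerate}
\end{thm}

\begin{proof}
Every vertex carries an infinite sequence, so the homology structures of
the edges are independent random sets of pairs of positions. Homology
between leaves is the equivalence relation that they generate. By
Lemma~\ref{reverse}, their joint distribution is unchanged if an edge is
turned round and its history reversed. By the Markov property, subdividing
an edge also changes nothing. So (i) implies (ii), and clearly (ii)
implies (iii).

The same argument shows that the homology structure of two leaves is
distributed as that of the history read along the path from one to the
other. This history is geometric and normalised. Under (iii),
Theorem~\ref{main} shows that it is the same in both models. Its duration
is the distance between the two leaves, so Lemma~\ref{additive} gives the
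unrooted tree and its edge lengths. Each oriented edge then occupies a
known interval of some path between leaves, and its history is the
restriction to that interval. This proves (i).
\end{proof}

The implication from (i) to (ii) is the pulley principle, and its proof
applies to arbitrary histories. The converse says that geometric models
have no other ambiguity. Mild additional assumptions remove this one too.

\begin{cor}
\label{root}
The pairwise block distributions determine the whole rooted model within
each of the following classes of geometric models:
\begin{enumerate}
\item[(a)] those with $\sum_kk\mu_k>\sum_kk\lambda_k$ everywhere on the
tree;
\item[(b)] those whose rates are continuous on the whole tree, vertices
included, and satisfy $\lambda_k\neq\mu_k$ at the root for some $k$.
\end{enumerate}
Among geometric models with constant rates, the root is identifiable if
and only if $\lambda_k\neq\mu_k$ for some $k$.
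\end{cor}

\begin{proof}
In (a), reversal changes the sign of $\sum_kk(\mu_k-\lambda_k)$, so the
unrooted form shows the direction of time almost everywhere.

For (b), let two models with continuous rates have the same unrooted form
and different roots $r$ and $r'$. Let $(\lambda,\mu)$ be the rates of the
first model at $r$. In the second model, the rates tend to $(\mu,\lambda)$
as we approach $r$ from $r'$. They tend to $(\lambda,\mu)$ on any other
branch at $r$. Continuity forces $\lambda=\mu$.

Finally, if the rates are constant and $\lambda=\mu$, then every position
of the root gives the same unrooted form.
\end{proof}

\section{Invertibility based on unaligned sequences}
\label{unaligned}

We now restore the letters and hide the alignment. The root sequence has
finite length $L$. Its letters and all inserted letters are independent,
with a known positive distribution $\pi$ on a finite alphabet of at least
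two letters. Characters undergo substitutions independently of each other
and of the indels. The substitution rate matrix $S$ is reversible with
respect to $\pi$, and it is multiplied by a bounded speed that may vary
over the tree. Neither $S$ nor the speed is known.

\begin{thm}
\label{raw}
Consider a geometric model with this substitution process. Let $B$ be the
matrix of the path between two leaves. For all $a,b\geq1$ there is a
statistic of the two unaligned sequences that converges in probability to
$\kappa B(a,b)$ as $L\to\infty$, where $\kappa>0$ does not depend on $a$
or $b$. These limits, taken for all pairs of leaves, determine the
unrooted form of the model.
\end{thm}

As in Daskalakis and Roch \cite{dr}, we correlate the sequences over
windows wider than the random displacement caused by indels. We do this
for pairs of letters at prescribed distances.

\begin{proof}
Regard the root sequence as an initial segment of an infinite one. The
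observed sequences $X_1\dots X_{L_1}$ and $Y_1\dots Y_{L_2}$ are then
initial segments of infinite sequences, with homology structure $\cH$.

Under any history, the length $\ell_t$ of a finite sequence has drift
$\ell_t\sum_kk(\lambda_k-\mu_k)+O(1)$, and its squared jumps accumulate at
rate $O(\ell_t+1)$. With $\rho=\exp\int_0^T\sum_kk(\lambda_k-\mu_k)\,dt$,
it follows that
\begin{equation}
\label{length}
E(\ell_T-\rho\ell_0)^2=O(\ell_0+1).
\end{equation}
Let $\rho$ now refer to the path from the first leaf to the second.
Applying (\ref{length}) to the two paths from the root gives
$L_2/L_1=\rho+O_P(L^{-1/2})$, and shows that $L_1/L$ has a positive limit
in probability. Put $n=\lfloor L_1/2\rfloor$ and
\[
\mathcal{W}=\{(i,j):\ 1\leq i\leq n,\ j\geq1,\ |j-iL_2/L_1|\leq n^{3/4}\}.
\]
If $(i,j)\in\cH$, then $j-1$ is the length of the segment descended from
the first $i-1$ characters under the path history. By (\ref{length}) and
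Chebyshev's inequality, the probability that $i$ has a partner $j$ with
$|j-\rho i|>L^{2/3}$ is $O(iL^{-4/3})$. So all but $o_P(n)$ of the pairs
in $\cH$ with $i\leq n$ lie in $\mathcal{W}$.

Fix a function $f$ on the alphabet with mean $0$ and variance $1$ under
$\pi$, and define
\[
Z=\sum_{\mathcal{W}}f(X_i)f(Y_j),\qquad
Z_{a,b}=\sum_{\mathcal{W}}f(X_i)f(X_{i+a})f(Y_j)f(Y_{j+b}).
\]
With probability tending to one, these sums use only observed letters.

Condition on all indel events. Letters in different homology classes are
then independent. For homologous letters,
$Ef(X_i)f(Y_j)=\kappa:=\langle f,e^{uS}f\rangle_\pi$, where $u$ is the
integrated speed along the path. Reversibility gives $\kappa>0$. A term of
$Z$ has mean $\kappa$ if $(i,j)\in\cH$, and mean zero otherwise. Since
homology preserves order, a term of $Z_{a,b}$ has mean $\kappa^2$ if both
$(i,j)$ and $(i+a,j+b)$ belong to $\cH$, and mean zero otherwise.

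Each term is correlated with only a bounded number of others in the same
sum. To see this, fix one term and consider a second term correlated with
it. If the second contains two homologous letters, then it must share a
class with the first, which leaves boundedly many choices. If it does not,
then each of its classes must occur in the first, since $f$ has mean zero.
This again leaves boundedly many choices. Both conditional variances are
therefore $O(|\mathcal{W}|)=O(n^{7/4})$.

By Lemma~\ref{renewal}, the number of pairs $(i,j)\in\cH$ with $i\leq n$
is asymptotic to a positive multiple of $n$. By the ergodic theorem for
the blocks, the proportion of them with $(i+a,j+b)\in\cH$ tends to
$B(a,b)$. Hence $Z_{a,b}/Z\to\kappa B(a,b)$ in probability.
Theorem~\ref{main} allows an unknown factor $\kappa$, so these limits
determine the history of the path. We finish as in Theorem~\ref{tree}.
\end{proof}

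\section{Discussion}
\label{discussion}

Under substitutions or TKF91 indels, everything that happens on an edge is
compressed into finitely many numbers. When geometric insertions and
deletions act together, nothing is lost about their rates except the time
scale. For instance, a period of long insertions followed by a period of
short ones can be distinguished from the opposite order, and from every
constant mixture of geometric lengths. In the proof, the order is supplied
by Lemma~\ref{sync}, which needs both kinds of event.
Proposition~\ref{fail}(b) shows that this need is real.

The proof is not a practical method of estimation. It relies on analytic
continuation, and we expect fine details of a history to require very long
sequences. It would be useful to know the length needed to detect and
locate a single change of rates.

Finite geometric mixtures approximate power laws, but identifiability need
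not pass to limits. We do not know whether Theorem~\ref{main} holds for
exact power laws, or for arbitrary length distributions on
$\{1,\dots,k\}$ with $k\geq2$ and all rates positive. We have also assumed
throughout that the rates do not vary along the sequence.

\section*{Appendix: Trajectories near a pole}

Here we prove Lemmas~\ref{short} and~\ref{moments}. Both rest on the local
equation
\begin{equation}
\label{zip}
\frac{dw}{d\theta}=-\frac{a(\theta)}{w}+f(\theta,w).
\end{equation}
We assume that $a$ is continuous with $0<a_-\leq a\leq a_+$. The function
$f$ is bounded, measurable in $\theta$, analytic in $w$ near $0$, and real
for real $w$. Choose $r$ so small that $f$ is analytic and
$2|wf|\leq a_-$ for $|w|<3r$. Restrict $\theta$ to $[0,\varepsilon]$,
where $\varepsilon\leq r^2/(24a_+)$. For $z=w^2$ we have
\begin{equation}
\label{z}
z'=-2a+2wf,\qquad |z'|\leq3a_+,\qquad \re z'\leq-a_- .
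\end{equation}
In particular, $z$ moves by at most $r^2/8$. A {\em path} is a continuous
function $w$ with values in $\overline{\HH}$ whose square is absolutely
continuous and satisfies (\ref{z}). A path may pass through $0$. We write
$\asymp$ for equality up to factors bounded above and below.

\begin{lem}
\label{zipper}
\begin{enumerate}
\item[(i)] Each $u\in\overline{\HH}$ with $|u|<r$ is the starting point of
a unique path $W_\theta(u)$, which is continuous in $(\theta,u)$. For
$u_1,u_2$ in the same closed quadrant,
$|W_\theta(u_1)^2-W_\theta(u_2)^2|\asymp|u_1^2-u_2^2|$.

\item[(ii)] A path starting in $\HH$ stays in $\HH$. A path starting on
the real axis stays real until it reaches $0$, and lies in $\HH$
afterwards. For $\theta>0$, the equation $W_\theta(u)=0$ has exactly two
solutions $\omega^-(\theta)<0<\omega^+(\theta)$. They are continuous and
strictly monotone in $\theta$, with $\omega^\pm(0)=0$.

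\item[(iii)] For $\eta\leq\theta$,
\[
W_\theta(\omega^+(\eta))=W_\theta(\omega^-(\eta))
=\mathrm{i}\Bigl(2\int_\eta^\theta a\Bigr)^{1/2}+O(\theta-\eta).
\]
As $\eta$ runs over $[0,\theta]$, this point traces a simple rectifiable
arc.

\item[(iv)] For $\theta>0$, the ratio
$W_\theta(u)^2/(u-\omega^\pm(\theta))$ has a non-zero real limit as
$u\to\omega^\pm(\theta)$ in $\overline{\HH}$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\re z'\leq-a_-$, a path vanishes at most once, and
\begin{equation}
\label{int}
\int\frac{d\theta}{|w|}\leq\int\frac{d\theta}{|\re z|^{1/2}}\leq C .
\end{equation}
Away from $0$ a path solves (\ref{zip}), which preserves the real axis. In
$\HH$ we have $(\log\im w)'=a/|w|^2+O(1)\geq-C$, so solutions starting in
$\HH$ exist throughout and stay in $\HH$. After a zero at time $\eta$ we
have $\re z<0$, so $w\in\HH$. Moreover, $|w|\leq C(\theta-\eta)^{1/2}$,
and hence $z=-2\int_\eta^\theta a+O((\theta-\eta)^{3/2})$. This gives the
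expansion in (iii).

Let two paths $w_1,w_2$ lie in the same closed quadrant at time $\eta$,
say the right one. A path can leave it only through the imaginary axis,
and from then on $\re z<0$. So both arguments remain in $[0,3\pi/4]$, and
$|w_1+w_2|\geq\max(|w_1|,|w_2|)/\sqrt2$. Subtracting the two equations
(\ref{z}) gives
\begin{equation}
\label{compare}
(z_1-z_2)(\theta)=(z_1-z_2)(\eta)\exp\int_\eta^\theta\Gamma,\qquad
|\Gamma|\leq\frac{C}{|w_1|}.
\end{equation}
Here $\Gamma$ is the divided difference of $2wf$ at $w_1$ and $w_2$,
divided by $w_1+w_2$.

By (\ref{int}), this proves the comparison in (i). Since also
$|w_1-w_2|^2\leq C|z_1-z_2|$, it proves uniqueness, including uniqueness
of the continuation from $0$. It also proves uniform continuity in the
starting point on each quadrant. Paths from real points therefore exist as
uniform limits of paths from $\HH$. This proves (i).

For real $u$, we have $W_\theta(u)=0$ exactly when $\re W_\theta(u)^2=0$.
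For $\theta>0$ this real part is negative at $u=0$ and positive at
$u=\pm r/2$. So the solutions $\omega^\pm(\theta)$ exist, and they are
unique by (i). By (i) and (\ref{z}), $\omega^\pm(\theta)^2$ is Lipschitz
in $\theta$. It is injective because a path vanishes only once. This
proves (ii).

By (i), $W_\theta(\omega^+(\eta))^2$ is injective and Lipschitz in $\eta$,
and by (\ref{z}) its modulus is at least $a_-(\theta-\eta)$. Its square
root thus has speed at most $C(\theta-\eta)^{-1/2}$, which is integrable.
This completes (iii).

For (iv), use (\ref{compare}) with $\eta=0$, with $w_1$ starting at
$\omega=\omega^\pm(\theta)$ and $w_2$ starting at $u$. It gives
$W_\theta(u)^2=(u^2-\omega^2)\exp\int_0^\theta\Gamma$. The path $w_1$ is
real on $[0,\theta]$. So the integral has a finite real limit as
$u\to\omega$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{short}]
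By (\ref{partial}), the equation for trajectories takes the form
(\ref{zip}) in two ways. Near $q_j$ we put $w=x-q_j(t)$ and $\theta=t$.
Near $p_i$ we put $w=x-p_i(t)$ and $\theta=s-t$. The derivative of the
pole is absorbed in $f$, which is bounded because the poles are Lipschitz.
One choice of $r$ and $\varepsilon$ serves for the whole history. We take
$r$ so small that at each time the discs of radius $3r$ about the poles
are disjoint and avoid both $0$ and the unit circle. By (\ref{z}), a
trajectory that comes within $r/2$ of a pole stays within $2r/3$ of it
throughout the short interval. In particular, a trajectory in
$\overline{\HH}$ that ends at a pole, in either direction of time, is part
of a path.

Near $q_j$, the map $\Phi_s$ is given on $\overline{\HH}\setminus A_s$ by
$q_j(0)+u\mapsto q_j(s)+W_s(u)$. We have
\[
\xi_j^\pm(\tau)=q_j(0)+\omega^\pm(\tau),\qquad
\zeta_j(\tau)=q_j(s)+W_s(\omega^\pm(\tau)).
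\]
Near $p_i$, the map $\Phi_s^{-1}$ is given by
$p_i(s)+u\mapsto p_i(0)+W_s(u)$. We have
\[
\gamma_i(\tau)=p_i(0)+W_s(\omega^\pm(s-\tau)),
\]
and the corresponding interval of $E_s$ is
$p_i(s)+[\omega^-(s),\omega^+(s)]$. Thus $A_s$ and $E_s$ are the sets
absorbed forwards and backwards, and $\Phi_s$ is a conformal bijection
between their complements.

Parts (a) and (b) now follow from (ii) and (iii). The statements about
limits in (c) hold because $W_s$ is continuous, and is injective on each
closed quadrant.

In (d), write $\Phi_s(x^{(n)})=p_i(s)+u_n$. Then
$W_s(u_n)=x^{(n)}-p_i(0)\to0$, so a subsequence of $u_n$ converges to one
of the points $\omega=\omega^\pm(s)$. By (iv), the argument of
$u_n-\omega$ tends to $0$ modulo $\pi$. This says that the subsequence is
tangential at $p_i(s)+\omega>1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{moments}]
For small $\delta>0$ we define a random process $Y_t$, with $t$ running
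backwards from $\tau$ to $0$. It starts with a jump to
$q_j(\tau)\pm\delta$. Between jumps it follows trajectories backwards. For
each $l$, it jumps at rate $K_{l,t}(Y_t)$ to $q_l(t)\pm\delta$. All signs
are fair and independent.

After a jump to $q_l\pm\delta$, put $w=Y-q_l$ and let $\theta$ be the time
elapsed. By (\ref{z}) with time reversed, $w^2\asymp\delta^2+\theta$ and
$\delta\leq|w|<r$. So $Y$ stays in a fixed compact subset of $(0,1)$, and
for fixed $\delta$ the jump rates are positive and bounded. The total rate
is
\[
K=\frac{b_l}{w^2}+O\Bigl(\frac1{|w|}\Bigr)
=\frac{d}{d\theta}\log|w|+O\Bigl(\frac1{|w|}\Bigr).
\]
By (\ref{int}), the probability of no further jump during a time $\theta$
is $\asymp\delta/\sqrt{\delta^2+\theta}$. Consequently, given the process
up to and including any jump:
\begin{enumerate}
\item that jump is the last with probability at least $\delta/C$;
\item the mean time until the next jump, or until time $0$, is at most
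$C\delta$;
\item the probability that the next jump goes to a different pole is at
most $C\delta$.
\end{enumerate}
The third fact follows from the second, since the rates to the other poles
are bounded independently of $\delta$. By the first, the expected number
of jumps is at most $C/\delta$.

Consider $U_m(t,Y_t)$ as $t$ decreases. By (\ref{pde}), its derivative
between jumps is $-\sum_lK_{l,t}(Y_t)(G_{l,m}(t)-U_m(t,Y_t))$. Adding the
mean effect of the jumps, its drift is
\[
\sum_lK_{l,t}(Y_t)\Bigl(\frac{U_m(t,q_l+\delta)+U_m(t,q_l-\delta)}{2}
-U_m(t,q_l)\Bigr)=O(\delta^2)\,K_t(Y_t).
\]
The expectation of $\int K_t(Y_t)\,dt$ is at most the expected number of
jumps. Dynkin's formula therefore gives
$EY_0^m=G_{j,m}(\tau)+O(\delta)$. So the distribution of $Y_0$ converges
weakly as $\delta\to0$, and its limit $g_{j,\tau}$ has the required
moments.

If the last jump occurs at time $t$ and goes to $q_l(t)\pm\delta$, then
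$|Y_0-\xi_l^\pm(t)|\leq C\delta$ by Lemma~\ref{zipper}(i). Hence
$g_{j,\tau}$ is carried by $D_\tau$.

Finally fix $\eta\in(0,\tau)$ and a small $\chi>0$, and let
$1\leq n\leq\chi/\delta$. Consider the event that there is an $n$th jump,
that it occurs in $[\tau-\eta,\tau]$, and that it goes to the pole $q_j$.
By the second and third facts and Markov's inequality, its probability is
at least $1-C\chi/\eta-C\chi$. This exceeds $1/2$ for a suitable $\chi$
independent of $\delta$. Given this event, the $n$th jump has a prescribed
sign and is the last jump with probability at least $\delta/(2C)$.

The resulting events are disjoint for different $n$. Summing over $n$, the
last jump occurs in $[\tau-\eta,\tau]$ and goes to $q_j+\delta$ with
probability bounded away from zero as $\delta\to0$. The same holds for
$q_j-\delta$. So $g_{j,\tau}$ gives positive mass to each of the compact
sets $\xi_j^+[\tau-\eta,\tau]$ and $\xi_j^-[\tau-\eta,\tau]$. As $\eta$ is
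arbitrary, its support contains $\xi_j^\pm(\tau)$.
\end{proof}

\end{document}
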